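# A restarted CGP-based algorithm with arbitrary nonnegative conjugate coefficients for constrained monotone equations: convergence without inertia and exact thresholds with inertia

Claude

*Autonomous unpublished manuscript*

**Abstract:** Conjugate gradient projection (CGP) methods usually truncate the conjugate coefficient so that the search direction stays comparable to the residual. The inertial hybrid method of Xia and Li combines such a truncation with a Wolfe-type restart test. We ask what the test achieves on its own. We keep it, also restart at non-descent directions, and let the coefficient $\beta_k$ be any nonnegative number. For solvable continuous monotone equations in $\mathbb R^n$ with a convex constraint, we prove the following: (i) if the inertia is absent, or is switched off infinitely often, the iterates converge to a solution for every choice of the coefficients; (ii) with the inertial rule of Xia and Li, capped at $\tau\in(0,1)$, a prescribed positive sequence $\{\beta_k\}$ gives convergence on all such problems if and only if $\sum_k(\beta_1\cdots\beta_k)^{-1}=\infty$, and on all $\nu$-Hölder ones if and only if $\liminf_k\tau^{\nu k}\beta_1\cdots\beta_k=0$; (iii) the truncation can be deleted from their method; and (iv) without inertia, for Lipschitz mappings and a lower restart threshold below one, the usual convergence rates hold with constants independent of the coefficients.

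**Keywords:** monotone equations; conjugate gradient projection method; restart strategy; inertial scheme; global convergence

**Mathematics Subject Classification:** 65K05, 65H10, 90C56

## 1. Introduction

This paper concerns constrained nonlinear monotone equations (CNME)

$$G(x)=0,\quad x\in\mathcal D, \tag{1.1}$$

with a continuous monotone mapping $G:\mathbb R^n\to\mathbb R^n$ and a non-empty closed convex set $\mathcal D$.

CGP methods solve (1.1) by combining a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [2]. Their analysis normally rests on the sufficient descent property and the trust region feature,

$$G_k^Td_k\le-N\|G_k\|^2,\qquad \|d_k\|\le M\|G_k\|, \tag{1.2}$$

where $G_k$ is the current residual. For instance, Yin et al. [3] designed a hybrid three-term direction along these lines. Ma et al. [4] added an inertial scheme, and Jiang and Huang [5] combined inertia with restarts. Gonçalves and Menezes [6] and Ou and Li [7] gave general frameworks based on descent and boundedness conditions on the direction. More recently, Hamiss et al. [8] studied spectral directions without Lipschitz continuity, also using their boundedness. The closest result on general coefficients that we know is due to Kimiaei et al. [9]. Their theory does not depend on the formula for the coefficient, but it assumes Lipschitz continuity and enforces (1.2) by correcting the angle of each direction and rescaling it.

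More is known for smooth minimization. Dai et al. [10] showed that sufficient descent can be dispensed with there. Dai and Yuan [11] and Dai [12] studied conditions on the coefficients alone under Wolfe-type line searches, arriving at $\sum_k(\beta_1\cdots\beta_k)^{-2}=\infty$. These arguments use the decrease of an objective function, which (1.1) does not have.

Our starting point is the method of Xia and Li [1], which protects its direction twice. The coefficient is truncated, and the conjugate direction is used only if $G_k^Td_{k-1}$ passes a Wolfe-type test. This suggests a question:

*If only the restart test is kept, which conjugate coefficients still give a convergent method?*

The test bounds neither the length of the direction nor its angle with the residual, so (1.2) is lost. Our contributions, for solvable problems and descent directions, are as follows.

♦ Without inertia, **every** nonnegative coefficient works, however large and however chosen. Only continuity and monotonicity are assumed. It is enough that the inertial step-length vanish infinitely often (Theorem 2).

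♦ With inertia, there is just one way to fail: the iterates coast on their momentum to a non-solution (Theorem 1). This yields necessary and sufficient conditions on prescribed positive coefficients (Theorem 4). In particular, a constant coefficient $b>0$ works on all $\nu$-Hölder problems exactly when $b\tau^\nu<1$, and on all continuous problems exactly when $b\le1$.

♦ The method of [1] converges with its untruncated hybrid coefficient (Corollary 1). Without inertia, for Lipschitz mappings and a lower restart threshold $\upsilon_1<1$, the test alone gives an $O(k^{-1/2})$ best-residual rate, and a linear rate under an error bound, uniformly over all nonnegative coefficients (Theorem 3).

## 2. Motivation and algorithm

We first recall the ingredients of [1]. The inertial point is $y_k=x_k+\tau_k(x_k-x_{k-1})$, where $\tau_k$ is taken equal to

$$\bar\tau_k=\begin{cases}\min\left\{\tau,\dfrac1{k^2\|x_k-x_{k-1}\|^2}\right\},&x_k\ne x_{k-1},\\ \tau,&\text{otherwise}.\end{cases} \tag{2.1}$$

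Write $G_k=G(y_k)$. Starting from Nazareth's two-parameter family [13], Xia and Li derive the coefficient

$$\beta_k^{\rm hyb}=\frac{2\left(\|G_k\|^2-\lambda_k(G_k^TG_{k-1})^2/\|G_{k-1}\|^2\right)}{\|G_{k-1}\|^2+d_{k-1}^T(G_k-G_{k-1})},\qquad\lambda_k\in[0,1]. \tag{2.2}$$

To prove convergence, they replace its denominator by the maximum of that denominator, $\mu_1\|G_{k-1}\|^2$ and $\mu_2\|G_k\|\|d_{k-1}\|$. They restart unless

$$-\upsilon_1\|G_{k-1}\|^2\le G_k^Td_{k-1}\le\upsilon_2\|G_{k-1}\|^2. \tag{2.3}$$

We retain (2.3) and leave the coefficient free. We also allow the leading term $-G_k$ to be replaced by any vector $p_k$ with

$$G_k^Tp_k\le-N\|G_k\|^2,\qquad\|p_k\|\le M\|G_k\|, \tag{2.4}$$

where $N,M>0$ are fixed. Set $d_0=-G_0$ and, for $k\ge1$,

$$d_k=\begin{cases}p_k+\beta_kd_{k-1},&\text{if (2.3) holds and }G_k^T(p_k+\beta_kd_{k-1})<0,\\[1mm] -G_k+\zeta\dfrac{G_k^Td_{k-1}}{\|d_{k-1}\|^2}d_{k-1},&\text{otherwise (restart)}.\end{cases} \tag{2.5}$$

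The restart direction is that of [1]. We call the case $p_k=-G_k$ the *two-term version*.

**Algorithm 1** Restarted CGP (RCGP) algorithm

**Step 0.** Choose $x_0\in\mathbb R^n$, $\tau\in[0,1)$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $|\zeta|<1$, $\kappa_2\ge\kappa_1>0$ and $\varsigma,\sigma,\upsilon_1,\upsilon_2>0$. Put $x_{-1}=x_0$ and $k=0$.

**Step 1.** Choose $\tau_k\in[0,\bar\tau_k]$ and put $y_k=x_k+\tau_k(x_k-x_{k-1})$. Stop if $G_k=0$.

**Step 2.** If $k\ge1$, choose any $\beta_k\ge0$ and any $p_k$ satisfying (2.4). Compute $d_k$ as above.

**Step 3.** Put $z_k=y_k+t_kd_k$, where $t_k$ is the largest $t\in\{\varsigma\rho^i:i=0,1,\dots\}$ such that

$$-G(y_k+td_k)^Td_k\ge\sigma t\,\kappa(\|G(y_k+td_k)\|)\,\|d_k\|^2,\qquad\kappa(r):=\min\{\kappa_2,\max\{r,\kappa_1\}\}. \tag{2.6}$$

**Step 4.** Put

$$x_{k+1}=\mathcal P_{\mathcal D}[y_k-\gamma\vartheta_kG(z_k)],\qquad\vartheta_k=\frac{G(z_k)^T(y_k-z_k)}{\|G(z_k)\|^2},$$

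where $\mathcal P_{\mathcal D}$ is the Euclidean projection. Increase $k$ by one and go to Step 1.

**Remark 1.** The restart direction satisfies (2.4) with constants $1-|\zeta|$ and $1+|\zeta|$. Hence $G_k^Td_k<0$ at every iteration. By continuity the line search terminates, and (2.6) gives $G(z_k)\neq0$.

**Remark 2.** A *run* means an infinite sequence generated by the algorithm, so that $G_k\ne0$ for all $k$. All convergence statements in this paper concern runs.

## 3. Theoretical analysis of the RCGP algorithm

We use the same assumptions as [1], with $G$ continuous throughout.

**Assumption A1:** The solution set $\mathcal D_*$ of (1.1) is non-empty.

**Assumption A2:** $(G(x)-G(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$.

At a restart we redefine $p_k:=d_k$ and $\beta_k:=0$. After adjusting $N$ and $M$, both (2.4) and $d_k=p_k+\beta_kd_{k-1}$ then hold for all $k\ge1$. Let $B_k$ be the product of the positive numbers among $\beta_1,\dots,\beta_k$, and put

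$$e_k=\frac1{\|d_k\|},\qquad u_k=e_kd_k,\qquad s_k=t_k\|d_k\|,\qquad w_k=\|y_k-x_k\|,$$

$$a_k=-G_k^Tu_k,\qquad c_k=-G(z_k)^Tu_k,\qquad h_k=\vartheta_k\|G(z_k)\|=\frac{s_kc_k}{\|G(z_k)\|}.$$

Thus $w_k$ is the length of the inertial step, and $h_k$ is the distance from $y_k$ to the separating hyperplane. The letter $C$ denotes positive constants that may depend on the run but not on $k$.

The first three lemmas are standard in substance; compare [1, 2]. We prove them to show that they need no bound on $d_k$.

**Lemma 1.** *Suppose that Assumption A2 holds. Then*

$$0<\sigma\kappa_1s_k\le c_k\le a_k\le\|G_k\|. \tag{3.1}$$

*If $t_k<\varsigma$, then also*

$$a_k\le\sigma\kappa_2\rho^{-1}s_k+\|G(y_k+\rho^{-1}s_ku_k)-G_k\|. \tag{3.2}$$

*Proof.* Dividing (2.6) by $\|d_k\|$ gives $c_k\ge\sigma\kappa_1s_k$. Monotonicity between $y_k$ and $z_k$ gives $c_k\le a_k$. If $t_k<\varsigma$, the step $t_k/\rho$ was rejected. Hence $-G(y_k+\rho^{-1}s_ku_k)^Tu_k<\sigma\kappa_2\rho^{-1}s_k$, which implies (3.2). □

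**Lemma 2.** *Suppose that Assumptions A1 and A2 hold. Then $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ are bounded, and $w_k,h_k,s_k\to0$. If $\liminf_k\|G_k\|=0$, the three sequences converge to a common point of $\mathcal D_*$.*

*Proof.* Let $x_*\in\mathcal D_*$. Monotonicity gives $G(z_k)^T(y_k-x_*)\ge G(z_k)^T(y_k-z_k)$. Since $\mathcal P_{\mathcal D}$ is nonexpansive,

$$\|x_{k+1}-x_*\|^2\le\|y_k-x_*\|^2-\gamma(2-\gamma)h_k^2. \tag{3.3}$$

Put $\Phi_k=\|x_k-x_*\|^2$. We have

$$\|y_k-x_*\|^2=\Phi_k+\tau_k(\Phi_k-\Phi_{k-1})+\tau_k(1+\tau_k)\|x_k-x_{k-1}\|^2.$$

By (2.1), for $k\ge1$,

$$\Phi_{k+1}-\Phi_k+\gamma(2-\gamma)h_k^2\le\tau[\Phi_k-\Phi_{k-1}]_++2k^{-2}. \tag{3.4}$$

We now follow Alvarez and Attouch [14]. Dropping the term in $h_k$, taking positive parts and summing gives $\sum_k[\Phi_k-\Phi_{k-1}]_+<\infty$. Therefore $\Phi_k$ converges. Summing (3.4) then gives $\sum_kh_k^2<\infty$.

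Since $w_k\le1/k$, both $\{x_k\}$ and $\{y_k\}$ are bounded. By (3.1), $\{s_k\}$ is bounded, and hence so are $\{z_k\}$ and $\{G(z_k)\}$. Using (3.1) again,

$$s_k^2\le\frac{\|G(z_k)\|}{\sigma\kappa_1}h_k\le Ch_k\to0. \tag{3.5}$$

If $\liminf_k\|G_k\|=0$, some cluster point of $\{x_k\}$ is a zero of $G$. It lies in $\mathcal D$ because $x_k\in\mathcal D$ for $k\ge1$. Taking it as $x_*$ gives $\Phi_k\to0$, and $w_k,s_k\to0$ completes the proof. □

**Lemma 3.** *Let $K=6/(1-\tau)$. For $1\le k<l$,*

$$w_{k+1}\le\tau_{k+1}(w_k+\gamma h_k),\qquad\|y_l-y_k\|\le K\Big(w_k+\sum_{j=k}^{l-1}h_j\Big). \tag{3.6}$$

*Proof.* Since $x_j\in\mathcal D$ for $j\geq 1$, we have $\|x_{j+1}-x_j\|\le w_j+\gamma h_j$. This gives the first inequality. It also shows that $S=\sum_{j=k}^{l-1}\|x_{j+1}-x_j\|$ satisfies $S\le w_k+\tau S+\gamma\sum_{j=k}^{l-1}h_j$. Finally, $\|y_l-y_k\|\le w_k+S+w_l\le w_k+2S$. □

Call a run *stalled* if $m:=\inf_k\|G_k\|>0$. By Lemma 2, every other run converges to a solution. In the next three lemmas, $P=\sup_k\|p_k\|<\infty$, and we use the uniform continuity of $G$ on bounded sets.

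The following lemma shows that a stalled run has very long directions. The restart test then makes $h_k$ negligible compared with $e_k+e_{k-1}$.

**Lemma 4.** *Suppose that Assumptions A1 and A2 hold and that the run is stalled. Then $e_k\to0$, $a_k\to0$ and $G_k^Tu_{k-1}\to0$. For all large $k$, there is no restart, $\beta_k>0$, and*

$$h_k\le\frac2m s_kc_k\le Cs_k(e_k+e_{k-1}). \tag{3.7}$$

*Proof.* With $r_k=\beta_ke_k/e_{k-1}\ge0$, we have

$$u_k=e_kp_k+r_ku_{k-1},\qquad|r_k-1|\le Pe_k. \tag{3.8}$$

The inequality holds because $u_k$ and $u_{k-1}$ are unit vectors. Taking the inner product with $-G_k$ gives

$$a_k=-e_kG_k^Tp_k-r_kG_k^Tu_{k-1}. \tag{3.9}$$

Let $\xi_k=\|G_k-G_{k-1}\|$. By Lemmas 2 and 3, $\xi_k\to0$. Moreover, $G_k^Tu_{k-1}\le-a_{k-1}+\xi_k\le\xi_k$. Hence (2.4), (3.8) and (3.9) yield

$$e_k(Nm^2-P\xi_k)\le a_k+\xi_k. \tag{3.10}$$

Thus $\{e_k\}$ is bounded, and $t_k=s_ke_k\to0$. So (3.2) applies for large $k$ and gives $a_k\to0$. Now (3.10) gives $e_k\to0$, and $|G_k^Tu_{k-1}|\le a_{k-1}+\xi_k\to0$.

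By (3.8), $r_k\to1$. For large $k$, therefore, $\beta_k>0$, there is no restart, and (2.3) holds. Inserting the left inequality of (2.3) in (3.9), we obtain

$$c_k\le a_k\le P\|G_k\|e_k+r_k\upsilon_1\|G_{k-1}\|^2e_{k-1}\le C(e_k+e_{k-1}).$$

Since $s_k\to0$, eventually $\|G(z_k)\|\ge m/2$. This proves (3.7). □

The slow variation of normalized directions for nonnegative coefficients was exploited by Gilbert and Nocedal [15]. Here we need a lower bound on that variation: $u_k$ turns toward $-G_k$ by an amount of order $e_k$, and by (3.7) the iterates move too slowly to compensate.

**Lemma 5.** *Under the hypotheses of Lemma 4, the sums*

$$E_k=\sum_{j>k}e_j,\qquad H_k=\sum_{j\ge k}h_j$$

*are finite. The sequences $\{x_k\}$, $\{y_k\}$, $\{z_k\}$ converge to a point $\bar y\in\mathcal D$ with $\bar G:=G(\bar y)\neq0$. With $\mu=Nm^2/2$, for all large $k$,*

$$\|y_k-\bar y\|\le K(w_k+H_k),\qquad\mu E_k\le\bar G^Tu_k\le\|G_k-\bar G\|. \tag{3.11}$$

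*Proof.* Let $v$ be a vector with $\|v-G_j\|\le\varepsilon$. By (3.8) and (2.4),

$$v^T(u_{j-1}-u_j)=-e_jv^Tp_j-(r_j-1)v^Tu_{j-1}\ge e_j\left(Nm^2-2P\varepsilon-P|G_j^Tu_{j-1}|\right).$$

By Lemma 4, there are $\varepsilon_0>0$ and $j_0$ such that

$$j\ge j_0,\quad\|v-G_j\|\le\varepsilon_0\quad\Longrightarrow\quad v^T(u_{j-1}-u_j)\ge\mu e_j. \tag{3.12}$$

Suppose that $\sum_je_j=\infty$. For each $k$, let $l=l(k)$ be the first index with $\sum_{j=k+1}^le_j\ge1$. By (3.7) and the minimality of $l$,

$$\sum_{j=k}^{l-1}h_j\le C\,(e_{k-1}+2e_k+2)\sup_{j\ge k}s_j\to0\qquad(k\to\infty).$$

Lemma 3 then gives $\max_{k\le j\le l}\|G_j-G_k\|\to0$. For large $k$ we may therefore sum (3.12) with $v=G_k$ over $k<j\le l$. This gives

$$\mu\le G_k^T(u_k-u_l)\le a_l+\|G_l-G_k\|\to0,$$

a contradiction.

Hence $\sum_je_j<\infty$, and $\sum_jh_j<\infty$ by (3.7). By (3.6), $\{y_k\}$ is a Cauchy sequence and its limit $\bar y$ satisfies the first estimate in (3.11). Since $w_k,s_k\to0$, also $x_k,z_k\to\bar y$. Thus $\bar y\in\mathcal D$ and $\|\bar G\|\ge m$.

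Finally, sum (3.12) with $v=\bar G$ over $j>k$. Since $\bar G^Tu_l=(\bar G-G_l)^Tu_l-a_l\to0$, we get $\bar G^Tu_k\ge\mu E_k$. The same identity at $l=k$ gives $\bar G^Tu_k\le\|G_k-\bar G\|$. □

So $u_k$ is a descent direction at $z_k$ but an ascent direction at $\bar y$. The main step is to apply monotonicity to these two points, neither of which is a solution. It shows that all remaining hyperplane distances together are smaller than the current inertial step.

**Lemma 6.** *Under the hypotheses of Lemma 4, put $\delta_k=\|G(z_k)-\bar G\|$. For all large $k$,*

$$w_k>H_k,\qquad h_k\le C\delta_kw_k.$$

*Proof.* Note that $\delta_k\to0$. Since $z_k-\bar y=s_ku_k+(y_k-\bar y)$, Assumption A2 gives

$$0\le(G(z_k)-\bar G)^T(z_k-\bar y)\le-s_k(c_k+\bar G^Tu_k)+\delta_k\|y_k-\bar y\|.$$

By (3.11) and (3.7), for large $k$,

$$s_k(c_k+\mu E_k)\le K\delta_k(w_k+H_k),\qquad h_k\le\frac{2K}m\delta_k(w_k+H_k). \tag{3.13}$$

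Fix $\varepsilon\in(0,1/2)$ with $\tau(1+\gamma\varepsilon)\le1-\varepsilon$. Choose $k_1\ge1$ so that (3.7), (3.13) and $4K\delta_k/m\le\varepsilon$ hold for $k\ge k_1$.

Suppose that $w_k\le H_k$ for some $k\ge k_1$. Then $h_k\le\varepsilon H_k$, and (3.6) gives

$$w_{k+1}\le\tau(1+\gamma\varepsilon)H_k\le(1-\varepsilon)H_k\le H_{k+1}.$$

By induction, for all large $k$,

$$w_k\le H_k\le2H_{k+1},\qquad\mu s_kE_k\le2K\delta_kH_k.$$

Because $s_k>0$ and $s_k\to0$, infinitely many $k$ satisfy $s_k=\max_{j\ge k}s_j$. For large indices of this kind, (3.7) yields

$$H_k\le4H_{k+2}\le4Cs_k\sum_{j\ge k+2}(e_j+e_{j-1})\le8Cs_kE_k\le\frac{16CK}\mu\delta_kH_k.$$

This is impossible, since $H_k>0$ and $\delta_k\to0$. Hence $w_k>H_k$ for all $k\ge k_1$. The second claim follows from (3.13). □

**Theorem 1.** *Suppose that Assumptions A1 and A2 hold. In every run of the RCGP algorithm, $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ converge to a common point $\bar y\in\mathcal D$. If $\bar y$ is not a solution, then for all large $k$:*

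*(a) there is no restart, $\beta_k>0$ and $\tau_k>0$;*

*(b) with $\delta_k=\|G(z_k)-G(\bar y)\|$,*

$$h_k\le C\delta_kw_k,\qquad w_{k+1}\le\tau_{k+1}(1+C\delta_k)w_k,\qquad\|y_k-\bar y\|\le Cw_k;$$

*(c) $\sum_{j>k}B_j^{-1}\le C\|G_k-G(\bar y)\|$.*

*Proof.* Convergence follows from Lemmas 2 and 5. If $\bar y\notin\mathcal D_*$, the run is stalled. Lemma 6 gives $w_k>0$, hence $\tau_k>0$, and the rest of (a) is in Lemma 4. Part (b) follows from Lemma 6, (3.6) and (3.11).

For large $k$ we have $e_kB_k=r_ke_{k-1}B_{k-1}$. Since $\sum_k|r_k-1|\le P\sum_ke_k<\infty$, the sequence $e_kB_k$ has a finite positive limit. Thus (c) follows from (3.11). □

**Theorem 2.** *Suppose that Assumptions A1 and A2 hold. A run of the RCGP algorithm converges to a solution of (1.1) under any one of the following conditions:*

*(i) $\tau_k=0$ for infinitely many $k$, the coefficients $\beta_k\ge0$ being arbitrary;*

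*(ii) $\beta_k=0$ for infinitely many $k$, or $\sum_kB_k^{-1}=\infty$;*

*(iii) $\tau>0$, $G$ is $\nu$-Hölder on bounded sets for some $\nu\in(0,1]$, and $\liminf_k\tau^{\nu k}B_k=0$.*

*Proof.* Assume that the limit is not a solution. Conditions (i) and (ii) contradict parts (a) and (c) of Theorem 1.

Under (iii), part (b) shows that $w_k$ decays geometrically, because $\delta_k\to0$ and $\tau<1$. By (3.5) and (b),

$$\delta_k\le C(s_k+\|y_k-\bar y\|)^\nu\le Cw_k^{\nu/2}.$$

So $\sum_k\delta_k<\infty$, and (b) improves to $w_k\le C\tau^k$. Now (c) gives $B_{k+1}^{-1}\le Cw_k^\nu\le C\tau^{\nu k}$ for all large $k$. This contradicts (iii). □

For example, setting $\tau_k=0$ whenever $k$ is a power of two makes the method convergent for every nonnegative coefficient rule. With the value $\tau=0.015$ used in [1] and no such resets, any coefficients in $[0,66]$ are admissible for locally Lipschitz mappings.

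We next return to (2.2). The ratio estimate in the following proof is the device of Dai and Yuan [16].

**Corollary 1.** *Suppose that Assumptions A1 and A2 hold, and consider the two-term version. Fix $\eta\in[0,1]$ and put*

$$q_k=\eta\|G_{k-1}\|^2+(1-\eta)d_{k-1}^T(G_k-G_{k-1}).$$

*If $\beta_k\ge0$ and $\beta_kq_k\le\|G_k\|^2$ for all $k\geq 1$, then the run converges to a solution. In particular, the algorithm of [1], where $\upsilon_1,\upsilon_2<1$, remains well defined and convergent when its truncated coefficient is replaced by (2.2).*

*Proof.* Assume that the limit is not a solution, so that there is no restart for large $k$. Put $\phi_k=\eta\|G_k\|^2-(1-\eta)G_k^Td_k>0$. Then $q_k=\phi_{k-1}+(1-\eta)G_k^Td_{k-1}$, and for large $k$,

$$\phi_k=\|G_k\|^2-(1-\eta)\beta_kG_k^Td_{k-1}\ge\beta_k\phi_{k-1}. \tag{3.14}$$

Hence $B_k\le C\phi_k$.

Let $\Lambda=\sup_k\|G_k\|$. If $\phi_{k-1}\ge2\upsilon_1\Lambda^2$, then (2.3) gives $q_k\ge\upsilon_1\Lambda^2$, so $\beta_k\le1/\upsilon_1$. The equality in (3.14) then gives $\phi_k\le2\Lambda^2$. Consequently $\liminf_k\phi_k<\infty$ and $\sum_kB_k^{-1}=\infty$, contradicting Theorem 2(ii).

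For the last assertion take $\eta=1/2$. Suppose that $d_{k-1}$ is a descent direction and that (2.3) holds. With $\pi_k=G_k^Td_{k-1}/\|G_{k-1}\|^2\in[-\upsilon_1,\upsilon_2]$, we have $2q_k>(1+\pi_k)\|G_{k-1}\|^2>0$. By the Cauchy–Schwarz inequality, $0\le\beta_k^{\rm hyb}\le\|G_k\|^2/q_k$. Therefore

$$G_k^T(-G_k+\beta_k^{\rm hyb}d_{k-1})\le-\Big(1-\frac{2\upsilon_2}{1+\upsilon_2}\Big)\|G_k\|^2<0.$$

Thus the descent check in (2.5) never intervenes, and the first assertion applies. □

Finally, we show that in the Lipschitz case without inertia, no choice of coefficients can spoil more than two consecutive iterations.

**Theorem 3.** *Suppose that Assumptions A1 and A2 hold and that $G$ is $L$-Lipschitz. Consider the two-term version with $\tau=0$, $x_0\in\mathcal D$, $\upsilon_1<1$ and arbitrary $\beta_k\ge0$. Put*

$$\chi=\min\left\{\varsigma(1-|\zeta|),\ \frac{\rho(1-|\zeta|)}{2(L+\sigma\kappa_2)},\ \frac{1-\upsilon_1}{4L}\right\},\qquad\Gamma=\frac{\gamma(2-\gamma)\sigma^2\kappa_1^2\chi^4}4.$$

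*Then, for every $k\ge1$,*

$$\min_{0\le j<3k}\|G(x_j)\|\le\frac{\operatorname{dist}(x_0,\mathcal D_*)}{\sqrt{\Gamma k}}.$$

*If moreover $\|G(x_j)\|\ge\mu_0\operatorname{dist}(x_j,\mathcal D_*)$ for some $\mu_0>0$ and all $j$, then*

$$\operatorname{dist}^2(x_{k+3},\mathcal D_*)\le(1-\Gamma\mu_0^2)\operatorname{dist}^2(x_k,\mathcal D_*),\qquad k\ge0.$$

*Proof.* Call $k$ *productive* if $s_k\ge\chi\|G_k\|$. At a restart, $\|d_k\|\ge(1-|\zeta|)\|G_k\|$ and $a_k\ge\frac12(1-|\zeta|)\|G_k\|$. Either $s_k=\varsigma\|d_k\|$, or (3.2) gives $s_k\ge\rho a_k/(L+\sigma\kappa_2)$. So every restart is productive.

If $k$ is not productive, then $\|G(z_k)\|\ge\|G_k\|/2$, and (3.1) gives $h_k<2\chi a_k$. Hence $\|G_{k+1}-G_k\|\le L\gamma h_k<(1-\upsilon_1)a_k$, and so

$$G_{k+1}^Td_k<\upsilon_1G_k^Td_k<0. \tag{3.15}$$

Suppose that neither $k$ nor $k+1$ is productive. Then $k+1$ is not a restart, and (3.15) with $\beta_{k+1}\ge0$ gives $G_{k+1}^Td_{k+1}\le-\|G_{k+1}\|^2$. Applying (3.15) at $k+1$ gives $G_{k+2}^Td_{k+1}<-\upsilon_1\|G_{k+1}\|^2$. Thus $k+2$ is a restart. It follows that any three consecutive indices include a productive one.

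At a productive index, $\|G(z_k)\|\le(\chi^{-1}+L)s_k\le2s_k/\chi$. By (3.1), $h_k\ge\frac12\sigma\kappa_1\chi^2\|G_k\|$. By (3.3), $\operatorname{dist}^2(x_k,\mathcal D_*)$ never increases, and it decreases by at least $\Gamma\|G_k\|^2$ at each productive index. Both claims follow. □

**Remark 3.** Long directions need not increase the number of function evaluations. By the proof of (3.1), every trial step with $t\|d_k\|>a_k/(\sigma\kappa_1)$ is rejected, so it can be skipped without evaluating $G$. For $L$-Lipschitz $G$, every trial step with $t\|d_k\|\le a_k/(L+\sigma\kappa_2)$ is accepted. Each line search then needs at most $2+\log\frac{L+\sigma\kappa_2}{\sigma\kappa_1}\big/\log\frac1\rho$ evaluations.

## 4. Counterexamples and sharpness

We now show that the growth conditions in Theorem 2 cannot be weakened. We then show that, even without inertia, neither the restart test nor the sign condition can be dropped.

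### *4.1. Exact conditions in the presence of inertia*

**Theorem 4.** *Consider the two-term version with $\tau\in(0,1)$, $\tau_k=\bar\tau_k$, and any fixed values of the other parameters. Let the coefficients be a prescribed sequence $\beta_k>0$, and put $B_k=\beta_1\cdots\beta_k$.*

*(i) Every run on every problem satisfying Assumptions A1 and A2 converges to a solution if and only if $\sum_kB_k^{-1}=\infty$.*

*(ii) Let $\nu\in(0,1]$. Every run on every such problem with $G$ $\nu$-Hölder on bounded sets converges to a solution if and only if $\liminf_k\tau^{\nu k}B_k=0$.*

*When the condition fails, there is a counterexample in $\mathbb R^2$ in which $G$ is the gradient of a separable convex function, and $G_k^Td_{k-1}=0$ and $G_k^Td_k=-\|G_k\|^2$ for all $k\ge1$. If $\gamma\ge1$, one can take $\mathcal D=\mathbb R^2$.*

*Proof.* A run with infinitely many restarts converges to a solution by Theorem 2(ii). Finitely many restarts change $B_k$ only by a constant factor for large $k$. Hence sufficiency follows from Theorem 2.

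For necessity, assume that $\sum_kB_k^{-1}<\infty$; this also holds when the condition in (ii) fails. We first prescribe a run and then build $G$ around it. Write $x=(x',x'')\in\mathbb R^2$, and read vector inequalities componentwise.

*Step 1: residuals and directions.* Put $B_0=1$, $R_k=\sum_{j>k}B_j^{-1}$, $\alpha_0=1+R_0$ and $g_0=-\alpha_0$. For $k\ge1$, put

$$\alpha_k=\alpha_{k-1}+\frac{R_{k-1}}{\alpha_{k-1}B_k},\qquad g_k=-\frac{R_{k-1}}{\alpha_{k-1}}.$$

Then $g_0<-1<g_1<g_2<\cdots<0$, and $|g_k|\le R_{k-1}\to0$. Define

$$V_0=(g_0,-R_0),\qquad V_k=(g_k,1)\quad(k\ge1),\qquad d_k=B_k(\alpha_k,R_k)\quad(k\geq0).$$

Direct calculation gives $d_0=-V_0$ and, for $k\ge1$,

$$d_k=-V_k+\beta_kd_{k-1},\qquad V_k^Td_{k-1}=0,\qquad V_k^Td_k=-\|V_k\|^2. \tag{4.1}$$

*Step 2: step-lengths and iterates.* Choose $t_0=\hat t_0\in\{\varsigma\rho^i:i\ge0\}$ so small that

$$\sigma\kappa_2t_0\le1,\qquad4\alpha_0t_0\sup_{k\ge1}k\tau^{k-1}\le1.$$

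For $k\ge1$ put $\ell_k=t_0\tau^{k+1}/4$, and choose $\hat t_k\in\{\varsigma\rho^i:i\in\mathbb Z\}$ with

$$\rho^2\ell_k<\hat t_kd_k'\le\rho\ell_k.$$

Let $t_k$ be the largest $t\in\{\varsigma\rho^i:i\ge0\}$ such that $t\le\hat t_k$ and $\|V_k\|^2\ge\sigma t\,\kappa(\|V_k\|)\|d_k\|^2$.

Put $x_0=y_0=0$ and $x_1=\max\{\gamma,1\}t_0d_0$. For $k\ge1$, put

$$\Delta_k=x_k-x_{k-1},\qquad y_k=x_k+\tau\Delta_k,\qquad x_{k+1}=y_k-\gamma t_kV_k.$$

Then

$$\tau^{1-k}\Delta_k=\Delta_1+\sum_{j=1}^{k-1}\gamma t_j\tau^{-j}(|g_j|,-1),\qquad\gamma t_j\tau^{-j}\le\frac{t_0}{2B_j}.$$

It follows that

$$t_0\alpha_0\le\tau^{1-k}\Delta_k'\le3t_0\alpha_0,\qquad\tfrac12t_0R_0\le\tau^{1-k}\Delta_k''\le2t_0R_0. \tag{4.2}$$

In particular, $\|\Delta_k\|\le4\alpha_0t_0\tau^{k-1}\le1/k$, so (2.1) returns $\bar\tau_k=\tau$. Also, $x_k$ increases to a limit $\bar y$, and $y_k\to\bar y$. With $\Omega=\min\{\rho^{-1},1+\tau/2\}>1$, we obtain for $k\ge1$

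$$x_k\ge t_0d_0,\qquad y_k\ge\Omega t_0d_0,\qquad y_{k+1}'-y_k'\ge\tau\Delta_{k+1}'>\ell_k. \tag{4.3}$$

For the middle inequality, use $y_1=(1+\tau)x_1$, and $y_k\ge x_1+\Delta_2$ for $k\ge2$.

*Step 3: the mapping.* Define the intervals

$$I_0=[t_0\alpha_0,\ \Omega t_0\alpha_0],\qquad I_k=[y_k'+\hat t_kd_k',\ y_k'+\rho^{-1}\hat t_kd_k']\quad(k\ge1).$$

By (4.3), $I_k\subset(y_k',y_{k+1}']$ for all $k\ge0$.

Let $g$ equal $g_0$ to the left of $I_0$, rise affinely from $g_k$ to $g_{k+1}$ on $I_k$, stay constant between consecutive intervals, and vanish on $[\bar y',\infty)$. Let $f$ equal $-R_0$ on $(-\infty,t_0R_0]$, equal $1$ on $[\Omega t_0R_0,\infty)$, and be affine in between. Both functions are continuous and nondecreasing. Put

$$G(x)=(g(x'),f(x'')),\qquad\mathcal D=\{x:x\ge t_0d_0\}.$$

Then $G$ is the gradient of a separable convex $C^1$ function. It has a zero in $\mathcal D$, since $g(\bar y')=0$ and $f$ vanishes at a point of $(t_0R_0,\Omega t_0R_0)$.

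*Step 4: verification.* By construction, $G(y_k+td_k)=V_k$ for $0\le t\le\hat t_k$. A trial step $t>\hat t_k$ satisfies $t\ge\hat t_k/\rho$, and hence $G(y_k+td_k)\ge V_{k+1}$. Since $d_k>0$, this gives

$$G(y_k+td_k)^Td_k\ge V_{k+1}^Td_k=0,$$

so that step is rejected. The line search therefore returns $t_k$, with $G(z_k)=V_k$ and $\vartheta_k=t_k$.

By (4.1), no restart occurs. The first projection gives $\mathcal P_{\mathcal D}[\gamma t_0d_0]=x_1$, and by (4.3) all later projections are inactive. If $\gamma\ge1$, the first one is inactive too, and $\mathcal D$ may be replaced by $\mathbb R^2$. By induction, the algorithm generates the prescribed sequences. Their limit satisfies $G(\bar y)=(0,1)\ne0$, which proves (i).

*Step 5: Hölder continuity.* Suppose that $B_k^{-1}\le C\tau^{\nu k}$. Then $|g_k|\le C\tau^{\nu k}$. For $k\ge1$ the length of $I_k$ exceeds $\rho(1-\rho)\ell_k$, so the slope of $g$ on $I_k$ is at most $C\tau^{(\nu-1)k}$.

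Let $a<b$ with $a\in[y_k',y_{k+1}')$ and $k\ge1$. If $b-a\ge\ell_{k+1}$, then

$$g(b)-g(a)\le|g_k|\le C(b-a)^\nu.$$

If $b-a<\ell_{k+1}$, then $b<y_{k+2}'$ by (4.3), and

$$g(b)-g(a)\le C\tau^{(\nu-1)k}(b-a)\le C(b-a)^\nu.$$

On $[\bar y',\infty)$ the function $g$ vanishes. On $(-\infty,y_1']$ it is bounded and Lipschitz, as is $f$ on $\mathbb R$. Hence $G$ is $\nu$-Hölder on $\mathbb R^2$, which proves (ii). □

By Theorem 2(i), the same coefficients cannot stall on these problems once the inertia is removed.

### *4.2. The restart test and the sign of the coefficient*

Let $G(x)=Jx$, where $J$ is the counterclockwise rotation of $\mathbb R^2$ by $\pi/2$. Take $\mathcal D=\mathbb R^2$, $\tau=0$, $\gamma=1$, $p_k=-G_k$ and $\|x_0\|=1$. The only solution is $0$. Since $G(z)^Tz=0$, the point $x_{k+1}$ is the orthogonal projection of $x_k$ onto the line $\mathbb Rz_k$. Thus

$$x_{k+1}=\theta_kz_k,\qquad G_{k+1}^Td_k=\theta_kG_k^Td_k,\qquad\theta_k=\frac{x_k^Tz_k}{\|z_k\|^2}. \tag{4.4}$$

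**Example 1.** *If the left inequality in (2.3) is deleted, every constant coefficient $b>1$ fails on this problem.*

Measure angles clockwise, and let $\psi_k$ be the angle from $x_k$ to $d_k$, so that $\psi_0=\pi/2$. Suppose that $\psi_k\in(0,\pi/2]$. Then the angle $\omega_k$ from $x_k$ to $z_k$ lies in $(0,\psi_k)$. Hence $\theta_k>0$ and $\|x_{k+1}\|=\|x_k\|\cos\omega_k$.

By (4.4), $G_{k+1}^Td_k<0$. So there is no restart, and $\|d_{k+1}\|\ge b\|d_k\|$. The direction $d_{k+1}$ lies between $d_k$ and $-G_{k+1}$, and therefore

$$\psi_{k+1}=\psi_k-\omega_k+\varphi_k\in(0,\pi/2),$$

where $\varphi_k\in(0,\pi/2)$ is the angle from $d_k$ to $d_{k+1}$. We have $\sin\varphi_k\le\|G_{k+1}\|/\|d_{k+1}\|\le b^{-k-1}$. Consequently $\sum_k\omega_k\le\pi/2+\sum_k\varphi_k<\infty$, and $\|x_k\|\to\prod_j\cos\omega_j>0$.

**Example 2.** *If negative coefficients are allowed, the method can fail with the full test (2.3) in place.*

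Take $\varsigma=1$, $\sigma\kappa_2\le1$ and $\upsilon_1\ge1/2$. Then $t_0=1$, $\|x_1\|=1/\sqrt2$ and $G_1^Td_0=-1/2$, so (2.3) holds at $k=1$. For $k\ge1$ and a small $\varepsilon>0$, choose

$$\beta_k=\frac{\|G_k\|^2-\varepsilon4^{-k}}{G_k^Td_{k-1}},\qquad\text{so that}\qquad G_k^Td_k=-\varepsilon4^{-k}.$$

Since $t_k\le1$, (2.6) gives

$$\|x_{k+1}-x_k\|\le s_k\le2^{-k}\sqrt{\varepsilon/(\sigma\kappa_1)}.$$

For small $\varepsilon$, induction shows that $x_k$ and $z_k$ stay within $1/10$ of $x_1$. Indeed, while they do, $\theta_k\in(0,2)$ and $\|G_k\|^2\ge1/4$. Then (4.4) gives

$$0>G_{k+1}^Td_k\ge-\varepsilon/2\ge-\upsilon_1\|G_k\|^2.$$

So the next coefficient is defined and no restart occurs. The iterates never approach $0$.

## 5. Conclusions

For solvable continuous monotone equations, the restart test of [1], together with a descent check, makes the non-inertial CGP method converge for all nonnegative conjugate coefficients. Neither the sufficient descent property nor the trust region feature has to be imposed on the conjugate direction.

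Inertia creates a single mode of failure, in which the iterates coast to a non-solution. For prescribed positive coefficients, Theorem 4 determines exactly when this can happen, both for continuous mappings and in each Hölder class. It cannot happen for the untruncated hybrid coefficient of [1], and it is excluded for every nonnegative coefficient by switching off the inertia on any infinite set of iterations. The results are theoretical: we make no claim that untruncated coefficients are faster in practice.

## References

1. Y. Xia, D. Li, An inertial hybrid CGP-based algorithm with restart strategy for constrained nonlinear equations and impulse noise image restoration, *AIMS Math.*, **10** (2025), 23360–23379.
2. M. V. Solodov, B. F. Svaiter, A globally convergent inexact Newton method for systems of monotone equations, In: *Reformulation: nonsmooth, piecewise smooth, semismooth and smoothing methods*, Kluwer, 1999, 355–369.
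3. J. Yin, J. Jian, X. Jiang, M. Liu, L. Wang, A hybrid three-term conjugate gradient projection method for constrained nonlinear monotone equations with applications, *Numer. Algor.*, **88** (2021), 389–418.
4. G. Ma, J. Jin, J. Jian, J. Yin, D. Han, A modified inertial three-term conjugate gradient projection method for constrained nonlinear equations with applications in compressed sensing, *Numer. Algor.*, **92** (2023), 1621–1653.
5. X. Jiang, Z. Huang, An accelerated relaxed-inertial strategy based CGP algorithm with restart technique for constrained nonlinear pseudo-monotone equations to image de-blurring problems, *J. Comput. Appl. Math.*, **447** (2024), 115887.
6. M. L. N. Gonçalves, T. C. Menezes, A framework for convex-constrained monotone nonlinear equations and its special cases, Optimization Online preprint, 2021.
7. Y. Ou, L. Li, A unified convergence analysis of the derivative-free projection-based method for constrained nonlinear monotone equations, *Numer. Algor.*, **93** (2023), 1639–1660.
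8. K. Hamiss, M. Alshahrani, M. N. Syed, Spectral conjugate gradient projection methods for large-scale monotone equations without Lipschitz continuity, arXiv:2605.15570, 2026.
9. M. Kimiaei, S. Shabani, M. Breuß, Subspace methods for min-max problems, arXiv:2609.17375, 2026.
10. Y. Dai, J. Han, G. Liu, D. Sun, H. Yin, Y. Yuan, Convergence properties of nonlinear conjugate gradient methods, *SIAM J. Optim.*, **10** (1999), 345–358.
11. Y. H. Dai, Y. Yuan, A note on the nonlinear conjugate gradient method, *J. Comput. Math.*, **20** (2002), 575–582.
12. Y. H. Dai, Convergence analysis of nonlinear conjugate gradient methods, In: *Optimization and regularization for computational inverse problems and applications*, Springer, 2010, 157–181.
13. J. L. Nazareth, Conjugate-gradient methods, In: *Encyclopedia of optimization*, Springer, 2008, 466–470.
14. F. Alvarez, H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Anal.*, **9** (2001), 3–11.
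15. J. C. Gilbert, J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.*, **2** (1992), 21–42.
16. Y. H. Dai, Y. Yuan, A class of globally convergent conjugate gradient methods, *Sci. China Ser. A*, **46** (2003), 251–261.
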